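\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Function Sharing with and without a Convex Sum:\\ Sharp Smoothness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In function sharing, agents mask their objectives with random functions that sum to zero and then optimize in public. We determine when this can hide whole objectives while the solution stays exact. Let changes to the objectives be measured in the H\"older norm $C^s$, $s>1$, on a ball in $\R^D$. If the sum is convex, an exact and private scheme exists for every $s$. If the sum is arbitrary and only a stationary point is required, one exists if and only if $s>(D+1)/2$. The impossibility covers every distribution of continuously differentiable masks and every adaptive first-order protocol, and it holds for sums with a single stationary point. For consensus with projected gradient descent on a convex sum, the threshold is $s=3/2$ in every dimension. These results follow from upper and lower bounds that tie privacy to the box dimension of the set of queried points. The constant in the upper bound does not depend on $D$.
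\end{abstract}

\section{Introduction}

In distributed optimization, $S$ agents minimize the sum of their private objectives $f_1,\dots,f_S$, and the messages they exchange expose their gradients. Gade and Vaidya \cite{GV} proposed that each agent $J$ work instead with $\hat f_J=f_J+Z_J$, where the $Z_J$ are random functions that sum to zero. They proved that the algorithm of \cite{RNV} tolerates the resulting non-convexity if the sum is convex, and left the privacy analysis to later work. Non-identifiability of the objectives was shown in \cite{GV2}. A statistical guarantee was given in \cite{GGCV} for affine terms, and for polynomial coefficients in one variable. Functional perturbation \cite{HRW,NTC}, including its zero-sum form \cite{ZP}, protects changes that are small in a norm adapted to the noise, and treats the whole perturbed function as published. With fresh correlated noise of a fixed level, the privacy bound grows with the number of iterations \cite{Decor}. The recent infinite-horizon guarantee of \cite{MQL} covers affine changes and has a perturbed limit.

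This leaves two questions. Which changes to an objective can be hidden by masks that still produce a legitimate optimization problem? And does convexity of the sum matter for privacy, or only for convergence? This report answers both. Measure changes in the $C^s$ norm, $s>1$, in dimension $D$. Then privacy of the entire infinite execution is compatible with exact optimization as follows.

\begin{center}
\begin{tabular}{lccl}
\hline
Setting & Query dimension & Possible if and only if & \\
\hline
Convex sum, best protocol & $0$ & (always) & Theorem~\ref{Th:Main}\\
Convex sum, algorithm of \cite{RNV} & $1$ & $s>3/2$ & Theorem~\ref{Th:DGD}\\
Arbitrary sum, best protocol & $D-1$ & $s>(D+1)/2$ & Theorem~\ref{Th:Main}\\
Masked functions published, $D\ge2$ & $D$ & $s>1+D/2$ & Section~\ref{Sec:Ext}\\
\hline
\end{tabular}
\end{center}

The third line is the main result. Take $s=2$, which is the Lipschitz gradient condition of \cite{GV}. Such changes can be hidden in every dimension when the sum is convex, but only in dimensions one and two when it is not. The hard sums are convex quadratics composed with a smooth change of coordinates, so spurious local minima play no part.

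\subsection{Motivating Example - What an Observer Can Accumulate}

Suppose agent 1 announces $\nabla\hat f_1$ at the points that an algorithm requests. If its mask is affine, two announcements reveal $\nabla f_1(x)-\nabla f_1(y)$ exactly. So the mask has to vary on every scale on which $f_1$ may vary.

The following heuristic shows the limit of this remedy. Divide the domain into cells of side $\ell$. Add to $f_1$, and subtract from $f_2$, one bump of random sign in each cell. If the change has $C^s$ norm one, it moves gradients by about $\ell^{s-1}$. An observer who has seen $N$ cells can test for the change by correlating the announcements with the signs. The signal is $N\ell^{s-1}$, and a mask with bounded gradient contributes about $\sqrt N$. Privacy should therefore require $N\lesssim\ell^{-2(s-1)}$. In other words, the queries should form a set of dimension below $2(s-1)$. We prove both directions of this statement for adaptive protocols, and then find the smallest dimension that exact optimization allows.

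\subsection{Notation}

Agents are indexed by $I,J$, and $x[i]$ is the $i$-th coordinate of $x$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or of the entries of a tensor. Smooth means $C^\infty$. Throughout, $s>1$ and $q=\lceil s\rceil-1$. For a function $h$ on the decision set $\X$,
\[
\|h\|_s=\max\Big\{\max_{0\le i\le q}\sup_x\|\nabla^ih(x)\|,\ \sup_{x\ne y}\frac{\|\nabla^qh(x)-\nabla^qh(y)\|}{\|x-y\|^{s-q}}\Big\}.
\]
An \emph{input} is a tuple $\ff=(f_1,\dots,f_S)$. We write $f=\frac1S\sum_Jf_J$, $\|\ff\|_s^2=\sum_J\|f_J\|_s^2$, and
\[
\ff\oplus h=(f_1+h,\ f_2-h,\ f_3,\dots,f_S).
\]
For a compact convex set $K$, let $\gap_K(x)=\max_{y\in K}\ip{\nabla f(x)}{x-y}$. A point $x\in\X$ is \emph{stationary} if $\gap_\X(x)=0$. If $f$ is convex, then $f(x)-\min_Kf\le\gap_K(x)$.

Let $N(P,\rho)$ be the least number of closed balls of radius $\rho$ that cover $P$, and put
\[
A_d(P)=\sup_{0<\rho\le1}\rho^dN(P,\rho).
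\]
The \emph{$\ell$-cells} are the cubes $\ell(c+[-\frac12,\frac12)^D)$, $c\in\mathbb Z^D$.

\subsection{Organization}

Section~\ref{Sec:Problem} gives the model, the masks and two algorithms. Section~\ref{Sec:Analysis} proves the two privacy bounds and derives the thresholds from them. Section~\ref{Sec:Disc} discusses their scope.

\section{Problem Formulation and Algorithms}\label{Sec:Problem}

\begin{assumption}[Objectives]
$\X$ is the closed unit ball of $\R^D$. Each $f_J$ is continuously differentiable on $\X$, with $\|\nabla f_J\|\le1$.
\end{assumption}

\begin{assumption}[Masks]\label{A:Mask}
Each agent $I$ secretly sends a random continuously differentiable function $R_{I,J}$ on $\X$ to each neighbor $J$ in a fixed undirected graph. The joint law of these functions is arbitrary but does not depend on the input. Agent $J$ forms
\[
\hat f_J=f_J+Z_J,\qquad Z_J=\sum_{I\sim J}(R_{I,J}-R_{J,I}).
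\]
\end{assumption}

\begin{assumption}[Protocol]\label{A:Prot}
At each step the protocol selects an agent $J$ and a point $x\in\X$, and agent $J$ announces $\hat f_J(x)$ and $\nabla\hat f_J(x)$. The protocol also outputs an infinite sequence of estimates in $\X$. Queries and estimates are measurable functions of earlier announcements and of public coins that are independent of the masks.
\end{assumption}

\begin{assumption}[Adversary]
The honest agents form a set $H\supseteq\{1,2\}$. It induces a connected subgraph, whose Laplacian has second smallest eigenvalue $\lambda>0$. The other agents follow the protocol and pool what they know. Their \emph{view} consists of their objectives, the functions they sent or received, and the \emph{transcript} of all coins, queries and announcements.
\end{assumption}

A \emph{scheme} is a law for the masks together with a protocol. It is \emph{exact} on a class of inputs if, for each input in the class, almost surely every accumulation point of the estimates is stationary. Two inputs are \emph{equivalent} if they agree outside $H$ and have the same sum. Extending the definition of \cite{GGCV} from affine terms to functions, we call a scheme \emph{$\epsilon$-private} on a class if
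\[
D_{\mathrm{KL}}\big(\mathrm{view}(\ff)\,\|\,\mathrm{view}(\ff')\big)\le\epsilon\,\|\ff-\ff'\|_s^2
\]
for all equivalent $\ff,\ff'$ in the class.

Our negative results exclude much weaker guarantees too. The \emph{leakage at distance $\Delta$} is the supremum of the total variation distance between the transcripts of equivalent inputs in the class with $\|\ff-\ff'\|_s\le\Delta$. A scheme \emph{fails} if its leakage is at least $1/2$ at every distance $\Delta>0$. By Pinsker's inequality, such a scheme is not $\epsilon$-private for any finite $\epsilon$.

\subsection{Algorithms}

For $r>1$, let $R$ be the centered Gaussian field with covariance
\begin{equation}\label{Eq:Cov}
\E R(x)R(y)=\int_0^\infty e^{-a^2\|x-y\|^2/2}\,\frac{2r\,da}{(1+a)^{2r+1}}.
\end{equation}
This equals $\E e^{\mathrm i\ip{ag}{x-y}}$, where $g$ is standard Gaussian in $\R^D$ and $a$ is independent of $g$, with density $2r(1+a)^{-2r-1}$. By \emph{Gaussian masks} we mean that the $R_{I,J}$ are independent copies of $\sigma R$. All our positive results use them.

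Algorithm~\ref{Alg:DGD} is the method of \cite{RNV} studied in \cite{GV}. The agents start from a common public point, and the matrices $B_k$ are deterministic, public and doubly stochastic. We assume that for some $\Gamma\ge2$ and $\nu\in(0,1)$,
\begin{equation}\label{Eq:Mix}
\big\|B_{k-1}\cdots B_i-\tfrac1S\mathbf 1\mathbf 1^T\big\|_{\infty\to\infty}\le\Gamma\nu^{k-i}\qquad(k\ge i).
\end{equation}
This holds for the time-varying networks of \cite{RNV}. Put $\chi=2\Gamma/(1-\nu)^2$.

\begin{algorithm}[h]
\caption{Consensus and projected gradient descent, with $\alpha_k=1/(k+k_0)$ and integer $k_0\ge1$}\label{Alg:DGD}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$ and each agent $J$}
\State $v^J_k=\sum_IB_k[J,I]\,x^I_k$ \Comment{query point and estimate}
\State $x^J_{k+1}=\mathcal P_\X\big[v^J_k-\alpha_k\nabla\hat f_J(v^J_k)\big]$ \Comment{Euclidean projection}
\EndFor
\end{algorithmic}
\end{algorithm}

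Algorithm~\ref{Alg:Trap} confines a local minimum by repeated cuts, an idea taken from \cite{LTT,BM}. Our version may stay on one cut forever, and so it never has to undo a decision. It operates on a non-empty compact convex set $K\subseteq\X$ that lies in an axis-parallel affine subspace of dimension $k$. Boxes and their boundaries are taken in that subspace. To \emph{evaluate} a point is to query all agents there and average, which gives $f$ and $\nabla f$. If $k=0$, the algorithm evaluates the only point of $K$ and outputs it forever.

\begin{algorithm}[h]
\caption{$\mathrm{Trap}(K)$}\label{Alg:Trap}
\begin{algorithmic}[1]
\State $B\gets[-2,2]^k$. Evaluate some $p\in K$.
\Loop \Comment{one stage}
\State Output $p$. Bisect a longest side of $B$. Let $\Sigma$ be the part of the cut in $K\cap B$.
\If{$\Sigma\ne\emptyset$}
\For{$t=1,2,\dots$}
\State Find and output an evaluated $w_t\in\Sigma$ with $f(w_t)\le\min_\Sigma f+4^{-t}$. \label{Line:Sub}
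\State $w_t'\gets w_t+2^{-t}(y_t-w_t)$, where $y_t\in K$ attains $\gap_K(w_t)$.
\State If $w_t'\in B$, evaluate it, and set $p\gets w_t'$ if $f(w_t')<f(p)$.
\State If $f(p)<f(w_t)-4^{-t}$, leave the inner loop.
\EndFor
\EndIf
\State Replace $B$ by its closed half that contains $p$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Line~\ref{Line:Sub} has two versions. The \emph{general version} evaluates a finite $4^{-t}$-net of $\Sigma$ and takes its best point. The \emph{convex version} starts one copy of $\mathrm{Trap}(\Sigma)$ per stage. For each $t$, it advances that copy until it outputs a point with $\gap_\Sigma\le4^{-t}$.

\section{Privacy and Convergence Analysis}\label{Sec:Analysis}

We use two known results. The first is Dudley's inequality \cite[Section 8.1]{Ver}. The second is the length bound for self-contracted sequences \cite{DDDL}.

\begin{lemma}\label{L:Dudley}
Let $(X_a)_{a\in T}$ be a separable centered Gaussian process, and give $T$ the metric $\|X_a-X_b\|_{L^2}$. For $1\le p<\infty$,
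\[
\Big\|\sup_{a,b}|X_a-X_b|\Big\|_{L^p}\le C_p\int_0^\infty\sqrt{\log N(T,\rho)}\,d\rho.
\]
\end{lemma}

\begin{lemma}\label{L:Self}
There is a constant $\Lambda_D$ with the following property. If $y_k\in\X$ and $\|y_{k+1}-y_n\|\le\|y_k-y_n\|$ for all $k<n$, then $\sum_k\|y_{k+1}-y_k\|\le\Lambda_D$.
\end{lemma}

\subsection{Few Queries at Each Scale Give Privacy}

We first check that Gaussian masks satisfy Assumption~\ref{A:Mask}.

\begin{lemma}\label{L:Reg}
Let $0<\beta<\min\{1,r-1\}$. Then $R$ has a continuously differentiable version on $\X$. Both $\sup\|\nabla R\|$ and the $\beta$-H\"older constant of $\nabla R$ have $L^2$ norm at most $C(r,\beta)\sqrt D$.
\end{lemma}

\begin{proof}
Fix $\beta<\beta'<\min\{1,r-1\}$, so that $\E a^{2+2\beta'}<\infty$. Let $X(x,e)$ be the mean-square derivative of $R$ at $x$ along a unit vector $e$. The spectral form of \eqref{Eq:Cov} gives $\E X(x,e)^2\le C$ and
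\[
\E|X(x,e)-X(x',e')|^2\le C\big(\|x-x'\|^{2\beta'}+\|e-e'\|^2\big).
\]
So the logarithmic covering numbers of the index set are at most $CD\log(C/\rho)$, and Lemma~\ref{L:Dudley} bounds $\sup|X|$. For $j\ge-1$, apply the same lemma to the differences $X(x,e)-X(x',e)$ with $\|x-x'\|\le2^{-j}$. Their supremum has $L^2$ norm at most $C2^{-j\beta'}\sqrt{D(j+2)}$. Multiply by $2^{(j+1)\beta}$ and sum over $j$. Integrating the resulting continuous version of $X$ along segments gives the required version of $R$.
\end{proof}

A \emph{functional on} a finite set $P$ is a map $\mu(h)=\sum_{x\in P}\big(b_xh(x)+\ip{c_x}{\nabla h(x)}\big)$. Write $\|\mu\|_*^2=\E\mu(R)^2$. The next lemma bounds the signal-to-noise ratio of every such functional. Its proof patches Taylor polynomials, as in Whitney's extension theorem, after a random projection of the kind used by Hunt and Kaloshin \cite{HK}.

\begin{lemma}\label{L:Trace}
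Let $d,\eta>0$ and $1<r<s-d/2$. There is a constant $C=C(s,r,d,\eta)$, independent of $D$, such that every functional $\mu$ on a finite set $P\subset\X$ satisfies
\[
\mu(h)^2\le C\,A_d(P)^{1+\eta}\,\|h\|_s^2\,\|\mu\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $A=A_d(P)\ge1$ and $\|h\|_s=1$. Fix $\gamma>0$ and an integer $m$ with
\[
\gamma(d+6s)\le\min\{\eta,\ s-r-d/2\},\qquad m\ge2(d+1)/\gamma+2d+1.
\]
For $j\ge0$ put $\ell_j=2^{-j}$, $u_j=C_0(A/\ell_j)^\gamma$ and $\rho_j=\ell_ju_j$, where $C_0\ge2$ is chosen in Step 2. Since $\gamma<1$, we have $\rho_j\to0$.

\smallskip\noindent\emph{Step 1: reduction to a fixed dimension.}
Let $G$ and $G'$ be independent standard Gaussian matrices of sizes $m\times D$ and $q\times D$. Stack them into a matrix $\mathbf G$ with $n=m+q$ rows. Put $\hat\mu(\xi)=\mu(e^{\mathrm i\ip\xi\cdot})$ and
\[
Y^2=\int_{\R^n}|\hat\mu(\mathbf G^T\xi)|^2(1+\|\xi\|)^{-2r-n}\,d\xi .
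\]
The vector $\mathbf G^T\xi$ has the law of $\|\xi\|g$, and $\|\mu\|_*^2=\E|\hat\mu(ag)|^2$. Polar coordinates therefore give $\E Y^2\le C\|\mu\|_*^2$. For $F\in C_c^\infty(\R^n)$, Fourier inversion and Cauchy--Schwarz give a bound by a Sobolev norm:
\begin{equation}\label{Eq:Fourier}
|\mu(F\circ\mathbf G)|\le C\,Y\,\|F\|_{H^{r+n/2}}.
\end{equation}

\smallskip\noindent\emph{Step 2: a good projection.}
Let $\omega_g(\rho)=\max\{|\ip g{x-y}|:x,y\in P,\ \|x-y\|\le\rho\}$. Lemma~\ref{L:Dudley}, applied to the set of these differences $x-y$, gives
\begin{equation}\label{Eq:Mod}
\|\omega_g(\rho)\|_{L^p}\le C_p\,\rho\sqrt{\log(2+A/\rho)}.
\end{equation}
We claim that with probability at least $1/2$ the following hold for all $j$.
\begin{itemize}
\item[(a)] $GP$ is covered by $CA\ell_j^{-d}u_j^d$ balls of radius $\ell_j$.
\item[(b)] If $x,y\in P$ and $\|G(x-y)\|\le4\sqrt m\,\ell_j$, then $\|x-y\|\le\rho_j$.
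\end{itemize}
Take an $(\ell_j/u_j)$-net inside $P$ of size at most $CA\ell_j^{-d}u_j^d\le Cu_j^{(d+1)/\gamma+d}$. We exclude two events. The first is that two points of $P$ within $\ell_j/u_j$ of each other have images more than $\ell_j$ apart. By \eqref{Eq:Mod} and Markov's inequality, it has probability at most $Cu_j^{-1/2}$. The second is that two net points at least $\rho_j/2$ apart have images within $(4\sqrt m+2)\ell_j$. Each pair does so with probability at most $Cu_j^{-m}$, so this event has probability at most $C/u_j$.

Outside these events, (a) and (b) hold at level $j$ by the triangle inequality. The probabilities sum over $j$ to at most $CC_0^{-1/2}$, which is below $1/2$ for large $C_0$. This proves the claim. We may therefore fix a matrix $G$ that satisfies (a), (b) and $\E_{G'}Y^2\le C\|\mu\|_*^2$.

\smallskip\noindent\emph{Step 3: decomposition by scale.}
Take $\phi\in C_c^\infty((-1,1)^m)$ whose integer translates sum to one, and let $\phi_{j,c}(y)=\phi(y/\ell_j-c)$. Keep only those $c$ for which the support meets $GP$. For each of them choose $x_{j,c}\in P$ with $Gx_{j,c}$ in the support. The retained functions sum to one near $GP$. With $T_x$ the Taylor polynomial of $h$ of degree $q$ at $x$, define
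\[
h_j(x)=\sum_c\phi_{j,c}(Gx)\,T_{x_{j,c}}(x).
\]
By (b), for large $j$ we have $h_j=T_x$ near each $x\in P$, and hence $\mu(h_j)=\mu(h)$. Near $P$,
\[
h_{j+1}(x)-h_j(x)=\sum_{c,c'}\phi_{j,c}(Gx)\phi_{j+1,c'}(Gx)\,\big(T_{x_{j+1,c'}}-T_{x_{j,c}}\big)(x).
\]
When the two supports meet, (b) gives $\|x_{j+1,c'}-x_{j,c}\|\le\rho_j$.

Drop the index $j$ from $\ell_j,u_j,\rho_j$. The right side has the form $\Psi(x)=\sum_\iota\varphi_\iota(Gx)Q_\iota(x)$, with the following properties. There are at most $CA\ell^{-d}u^d$ terms, by (a). The $\varphi_\iota$ have bounded overlap, and their derivatives of order $k$ are at most $C_k\ell^{-k}$. Each is supported in a cube of side $2\ell$ that contains $Gx_\iota$ for some $x_\iota\in P$. By Taylor's theorem, the polynomial $Q_\iota$ satisfies
\[
\|\nabla^iQ_\iota(x_\iota)\|\le\rho^{s-i}\qquad(0\le i\le q).
\]
The function $h_0$ has the same form with $j=0$.

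\smallskip\noindent\emph{Step 4: unbiased replacement of the polynomials.}
Let $g_1,\dots,g_q$ be the rows of $G'$, and put
\[
w=\rho+\max_i\omega_{g_i}(\rho),\qquad \zeta_{\iota,i}=\tfrac1{i!}\nabla^iQ_\iota(x_\iota)[g_1,\dots,g_i].
\]
Then $\|w\|_{L^p}\le C_p\rho u$ by \eqref{Eq:Mod}. Also $\|\zeta_{\iota,i}\|_{L^p}\le C_p\rho^{s-i}$, since $\zeta_{\iota,i}$ is a Gaussian multilinear form with $L^2$ norm at most $\rho^{s-i}$. Take $\psi\in C_c^\infty(\R^q)$ equal to one near $[-1,1]^q$, and set
\[
F(y,z)=\sum_\iota\varphi_\iota(y)\,\psi\Big(\frac{z-G'x_\iota}w\Big)\sum_{i=0}^q\zeta_{\iota,i}\prod_{l=1}^i\big(z[l]-\ip{g_l}{x_\iota}\big).
\]
Substitute $(y,z)=(Gx,G'x)$. By (b), the factor $\psi$ equals one near every $x\in P$ with $Gx\in\operatorname{supp}\varphi_\iota$. The inner sum has expectation $Q_\iota(x)$. Hence $\mu(\Psi)=\E_{G'}\mu(F\circ\mathbf G)$.

Let $a_\iota=\sum_i|\zeta_{\iota,i}|w^i$. Term $\iota$ of $F$ has support of volume at most $C\ell^mw^q$. Since $w\ge\ell$, its derivatives of order $k$ are at most $C_ka_\iota\ell^{-k}$. Bounded overlap gives
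\[
\|F\|_{H^k}^2\le C_k\,\ell^{m-2k}w^q\sum_\iota a_\iota^2
\]
for integers $k\ge0$, and by H\"older's inequality for all real $k\ge0$. At $k=r+n/2$, the moment bounds yield
\[
\E_{G'}\|F\|^2_{H^{r+n/2}}\le C\ell^{-2r}\sum_\iota\E\big[(w/\ell)^qa_\iota^2\big]\le CA\,\ell^{2s-2r-d}u^{d+6s}\le CA^{1+\eta}\ell^{s-r-d/2}.
\]
By \eqref{Eq:Fourier} and Cauchy--Schwarz, $|\mu(\Psi)|\le C\|\mu\|_*\big(A^{1+\eta}\ell^{s-r-d/2}\big)^{1/2}$. Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}[Privacy bound]\label{L:KL}
Let $d,\eta>0$ and $1<r<s-d/2$. Run any protocol with Gaussian masks, and let $P$ be the set of all points queried on input $\ff$. For every equivalent input $\ff'$,
\[
D_{\mathrm{KL}}\big(\mathrm{view}(\ff)\,\|\,\mathrm{view}(\ff')\big)\le\frac{C(s,r,d,\eta)}{\sigma^2\lambda}\ \E\big[A_d(P)^{1+\eta}\big]\ \|\ff-\ff'\|_s^2 .
\]
\end{lemma}

\begin{proof}
Condition on the coins and on all functions sent or received by agents outside $H$. Let $Z_J^\circ$ be the remaining part of $Z_J$, and let $h_J=f_J-f_J'$. After known terms are subtracted, an honest agent announces values and partial derivatives of $Z^\circ_J+h_J$ under $\ff$, and of $Z_J^\circ$ under $\ff'$.

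Let $(\mu_J)_{J\in H}$ be fixed functionals on a finite set $P_0$, with average $\bar\mu$. As in \cite{GGCV}, the variance is a Laplacian form:
\[
\operatorname{Var}\sum_J\mu_J(Z_J^\circ)=2\sigma^2\sum_{\{I,J\}\subseteq H,\ I\sim J}\|\mu_I-\mu_J\|_*^2\ge2\sigma^2\lambda\sum_J\|\mu_J-\bar\mu\|_*^2.
\]
Since $\sum_Jh_J=0$, we have $\sum_J\mu_J(h_J)=\sum_J(\mu_J-\bar\mu)(h_J)$. Lemma~\ref{L:Trace} and Cauchy--Schwarz give
\begin{equation}\label{Eq:SNR}
\Big(\sum_J\mu_J(h_J)\Big)^2\le E(P_0)\operatorname{Var}\sum_J\mu_J(Z_J^\circ),\qquad E(P_0)=\frac{CA_d(P_0)^{1+\eta}\|\ff-\ff'\|_s^2}{\sigma^2\lambda}.
\end{equation}

Reveal the announcements one scalar at a time. Each query is determined by the past. So the conditional law of the next scalar is the usual Gaussian one, computed as if the queries had been fixed in advance. Orthogonalize the observed functionals in order, with respect to the covariance of $Z^\circ$. A residual of variance zero vanishes on $(h_J)$ by \eqref{Eq:SNR}. In that case the next scalar is the same function of the past under both inputs. Otherwise, normalize the residual to variance one and let $b_i$ be its value on $(h_J)$. The conditional divergence is then $b_i^2/2$.

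Apply \eqref{Eq:SNR} to the combination of the first $n$ normalized residuals with coefficients $b_i$. It gives $\sum_{i\le n}b_i^2\le E(P_0)\le E(P)$, where $P_0$ is the set queried so far. The chain rule for divergence, followed by $n\to\infty$, proves the lemma.
\end{proof}

\subsection{Many Queries at One Scale Destroy Privacy}

The converse uses a correlation test, as in fingerprinting arguments \cite{BUV}. The difficulty is that the query points may depend on the signs being tested. We remove this dependence by drawing the two inputs so that each of them, taken alone, is independent of the signs.

\begin{lemma}[Converse]\label{L:Conv}
Let $D\ge2$, $d=2(s-1)$ and $\Delta>0$. For each $\ell\in(0,1]$ there is a random smooth function $h^\ell$, with $\|\nabla h^\ell\|\le1/3$, that has the following property.

Fix a scheme and $\kappa>0$. Let $\ff$ be a smooth input with all $\|\nabla f_J\|\le2/3$. Let $\mathcal L$ be the leakage at distance $\Delta$ on the smooth inputs equivalent to $\ff$. Then, on input $\ff\oplus h^\ell$,
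\[
\Pr\big[\text{agent 1 is queried in more than $\kappa\ell^{-d}$ of the $\ell$-cells}\big]\le\mathcal L+o(1)
\]
as $\ell\to0$, where the $o(1)$ term does not depend on $\ff$.
\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty((-1,1)^D)$ equal to one near $[-\frac12,\frac12]^D$. For a family $t=(t_c)$ of unit vectors in the plane of the first two coordinates, let
\[
h_t(x)=\zeta\sum_{c\in\mathbb Z^D}\ip{t_c}{x-\ell c}\,\psi(x/\ell-c).
\]
Draw the $t_c$ independently and uniformly, and put $h^\ell=h_t$. Let $b=\ell^{s-1}$. Obtain $t'_c$ by rotating $t_c$ through the angle $\theta_cb$, where the $\theta_c$ are independent uniform signs. Then $\|\nabla h_t\|\le C\zeta$ and $\|h_{t'}-h_t\|_s\le C\zeta$, with $C=C(s,D)$. Fix $\zeta>0$ so that $\|\nabla h_t\|\le1/3$ and the inputs $\ff\oplus h_t$ and $\ff\oplus h_{t'}$ are within distance $\Delta$.

By rotation invariance, $\theta$ is independent of $t$, and it is also independent of $t'$. With $\perp$ denoting rotation by a right angle, the increment $a_c=t_c'-t_c$ satisfies
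\begin{equation}\label{Eq:Inc}
a_c=\theta_c(\sin b)\,t_c^\perp-(1-\cos b)\,t_c=\theta_c(\sin b)\,(t'_c)^\perp+(1-\cos b)\,t_c'.
\end{equation}

Let $\mathcal E$ be the event in the statement. Put $\kappa_0=2^{-D-2}\kappa$ and $n=\lfloor\kappa_0\ell^{-d}\rfloor$, so that $nb^2\to\kappa_0$. On $\mathcal E$ we select pairs of queries to agent 1, by a rule that looks only at the query points. Take the class of $c$ modulo $2$ with the most visited cells, and one query from each of these cells. Pair queries that lie in a common $\ell^{d/(2D)}$-cell. This leaves $O(\ell^{-d/2})$ of them unpaired. For small $\ell$ we obtain $n$ pairs $(p_i,p_i')$, with $\|p_i-p_i'\|\le\sqrt D\,\ell^{d/(2D)}$, lying in $2n$ pairwise non-adjacent $\ell$-cells. Let $c_i$ be the index of the cell of $p_i$, and define
\[
W=\sum_{i=1}^n\ip{a_{c_i}}{e(p_i)-e(p_i')},\qquad e=\nabla(\hat f_1-f_1-h_t).
\]
Here $\hat f_1$ is the masked function that agent 1 actually uses, and $f_1$ is the first entry of $\ff$. For fixed $t,t'$, the statistic $W$ is a function of the transcript.

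On input $\ff\oplus h_t$,
\[
W=\sum_i\ip{a_{c_i}}{\xi_i},\qquad \xi_i=\nabla Z_1(p_i)-\nabla Z_1(p_i').
\]
On input $\ff\oplus h_{t'}$, bump $c_i$ adds $\zeta a_{c_i}$ to $e(p_i)$ and vanishes near the other selected points. Therefore
\[
W=\zeta n(2-2\cos b)+\sum_i\ip{a_{c_i}}{\xi_i},
\]
where $\xi_i$ now also contains a term of norm $O(b)$ from bumps other than $c_1,\dots,c_n$.

In either case, condition on the masks, the coins and the family ($t$ or $t'$) that is actually used. This fixes the transcript and the $c_i$. Condition further on the signs of all other cells. The $\xi_i$ are now fixed, while the $\theta_{c_i}$ are still independent and uniform. By \eqref{Eq:Inc}, the sum $\sum_i\ip{a_{c_i}}{\xi_i}$ has conditional $L^2$ norm at most $(b\sqrt n+nb^2)\max_i\|\xi_i\|$. Since $\nabla Z_1$ is uniformly continuous, this bound tends to zero almost surely, at a rate that does not depend on $\ff$.

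So the event $\mathcal E\cap\{W<\zeta\kappa_0/2\}$ has probability $\Pr[\mathcal E]-o(1)$ on the first input and $o(1)$ on the second. For each fixed $t,t'$, its two probabilities differ by at most $\mathcal L$. Averaging over $t,t'$ proves the lemma.
\end{proof}

\subsection{The Best Protocol}

\begin{claim}\label{C:Trap}
The general version of $\mathrm{Trap}(\X)$ is exact on all inputs, and its query set satisfies $N(P,\rho)\le C_D\,\rho^{1-D}\log^2(2/\rho)$ for $\rho\le1$. The convex version is exact on inputs with a convex sum, and there $N(P,\rho)\le C_D\log^{D+1}(2/\rho)$.
\end{claim}

\begin{proof}
We show by induction on $k$ that $\gap_K$ tends to zero along the outputs of $\mathrm{Trap}(K)$. The case $k=0$ is trivial. Line~\ref{Line:Sub} terminates with a valid point. In the general version this holds because $\|\nabla f\|\le1$, and in the convex version it holds by induction.

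The algorithm maintains $p\in K\cap B$ and $f(p)<f(x)$ for all $x\in K\cap\partial B$. Initially $K\cap\partial B$ is empty. A stage ends only if $\Sigma$ is empty or $f(p)<\min_\Sigma f$, so the property persists.

Suppose that every stage ends. A minimizer of $f$ on $K\cap B$ lies in the interior of $B$, so it has $\gap_K=0$. The boxes shrink to a point and contain the outputs. Continuity of $\gap_K$ gives the assertion.

Suppose instead that some stage never ends. Then $f(w_t)\le f(p)+4^{-t}$ for all $t$, and $f(p)$ does not increase. So no accumulation point of $(w_t)$ lies on $\partial B$, and $w_t'\in B$ for large $t$. For such $t$,
\[
f(w_t)-4^{-t}\le f(p)\le f(w_t')=f(w_t)-2^{-t}\big(\gap_K(w_t)+o(1)\big).
\]
Hence $\gap_K(w_t)\to0$.

It remains to count. Put $L=\log(2/\rho)$. After $CL$ stages, the box has diameter at most $\rho$ and contains all later queries. An earlier stage queries the points used in Line~\ref{Line:Sub} and some of the $w_t'$. All but $CL$ of the $w_t'$ are within $\rho/2$ of $w_t$. In the general version, $\Sigma$ is covered by $C\rho^{1-D}$ balls of radius $\rho/2$, which gives the first bound. In the convex version, the worst covering number in dimension $k$ obeys
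\[
N_k(\rho)\le1+CL\big(N_{k-1}(\rho/2)+CL\big),\qquad N_0=1,
\]
which gives the second.
\end{proof}

For the lower bound we hide a long path, a device familiar from the query complexity of local minimization \cite{Vav}. A query set of dimension below $D-1$ misses a thin random tube, so the protocol can discover the path only by following it. But following it requires queries in too many places.

\begin{theorem}\label{Th:Main}
Let $s>1$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] On inputs with a convex sum, there is an exact $\epsilon$-private scheme.
\item[(ii)] If $s>(D+1)/2$, there is a scheme that is exact and $\epsilon$-private on all inputs.
\item[(iii)] Let $s\le(D+1)/2$, and let $\mathcal U$ be the class of smooth inputs whose sum has exactly one stationary point. Every scheme that is exact on $\mathcal U$ fails on $\mathcal U$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose $0<d<2(s-1)$. For (ii), choose $D-1<d<2(s-1)$. By Claim~\ref{C:Trap}, $A_d(P)$ is at most a constant that does not depend on the input. Choose $1<r<s-d/2$ and apply Lemma~\ref{L:KL} with $\sigma$ large.

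For (iii), note that $D\ge2$ and $d:=2(s-1)\le D-1$. Suppose that an exact scheme has leakage $\mathcal L<1/2$ on $\mathcal U$ at some distance $\Delta$. Put $\eta=(1-2\mathcal L)/5$.

\smallskip\noindent\emph{The inputs.}
The construction has parameters $n$ and $w\le\rho\le1/4$, which are fixed below. Let $z_0=0$, and let $z_1,\dots,z_n$ be independent and uniform in $\frac12\X$. Let $U_i$ be the open $w$-neighborhood of the segment $[z_{i-1},z_i]$. Multiply the constant vector $z_{i-1}-z_i$ by a smooth cutoff that equals one on the segment and has compact support in $U_i$. We take the cutoff to be a mollified indicator, so its derivatives are bounded in terms of $w$ and $D$. The time-one flow $\Phi_i$ of this vector field is a diffeomorphism that sends $z_i$ to $z_{i-1}$. It is the identity near every point outside $U_i$. Define
\[
F_0(x)=\tau\|x\|^2,\qquad F_i=F_{i-1}\circ\Phi_i,
\]
with a deterministic $\tau=\tau(n,w)>0$ so small that all $\|F_i\|_s\le1/3$.

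The gradient of $F_j$ vanishes only at $z_j$. Near $\partial\X$ we have $F_j=F_0$, so no boundary point is stationary. The function $F_j$ depends only on $z_1,\dots,z_j$, and
\begin{equation}\label{Eq:Local}
F_n=F_j\quad\text{near every point outside }U_{j+1}\cup\dots\cup U_n.
\end{equation}
Let $h^\rho$ and $h^w$ be the functions of Lemma~\ref{L:Conv}, drawn independently of each other and of everything else. \emph{Run $j$} is the execution on the input
\[
(F_j,0,\dots,0)\oplus(h^\rho+h^w)\in\mathcal U.
\]
All runs use the same masks and coins. Almost surely the $z_j$ are distinct and the estimates of run $j$ converge to $z_j$. In the rest of the proof, a query means a query to agent 1.

\smallskip\noindent\emph{A hitting estimate.}
For $i\ge2$, any fixed point $x$ and any $a>0$,
\begin{equation}\label{Eq:Hit}
\Pr\big[\operatorname{dist}(x,[z_{i-1},z_i])\le a\big]\le C_D\,a^{D-1}.
\end{equation}
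Indeed, given $z_{i-1}$, the point $z_i$ must lie in a cone of probability at most $C(a/\|z_{i-1}-x\|)^{D-1}$, and $\E\|z_{i-1}-x\|^{1-D}\le C$.

\smallskip\noindent\emph{Four exceptional events.}
We choose $\kappa,\rho,n,\kappa',w$ in this order. By \eqref{Eq:Hit} and $d\le D-1$, there is $\kappa>0$ with the following property for every $\rho$. Any fixed union of at most $\kappa\rho^{-d}$ $\rho$-cells comes within $\rho$ of segment $i\ge2$ with probability at most $1/2$.
\begin{enumerate}
\item[$E_1$:] \emph{Run $n$ queries more than $\kappa\rho^{-d}$ $\rho$-cells.} Apply Lemma~\ref{L:Conv} conditionally on $F_n$ and $h^w$. Its error term is uniform in the input. So we can fix $\rho$ with $\Pr[E_1]\le\mathcal L+\eta$, whatever $n$ and $w$ will be.

\item[$E_2$:] \emph{Some union of at most $\kappa\rho^{-d}$ $\rho$-cells meets every $U_i$.} Only cells that meet $\X$ matter, so there are finitely many such unions. The segments with even $i$ are independent. We can therefore fix $n$ with $\Pr[E_2]\le\eta$ for all $w\le\rho$.

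\item[$E_3$:] Let $\Pi_j$ be the longest initial sequence of queries of run $j$ that occupies at most $\kappa'w^{-d}$ $w$-cells. The event is that \emph{$\Pi_j$ meets $U_i$ for some $j\ge0$ and $i\ge j+2$.} Such a tube $U_i$ is independent of $\Pi_j$. By \eqref{Eq:Hit}, $\Pr[E_3]\le Cn^2\kappa'$. Fix $\kappa'$ so that this is at most $\eta$.

\item[$E_4$:] \emph{Run $n$ queries more than $\kappa'w^{-d}$ $w$-cells.} Apply Lemma~\ref{L:Conv} conditionally on $F_n$ and $h^\rho$, and fix $w$ with $\Pr[E_4]\le\mathcal L+\eta$.
\end{enumerate}
These probabilities add up to at most $2\mathcal L+4\eta<1$. Consider an outcome outside all four events at which the almost sure statements above hold.

\smallskip\noindent\emph{The contradiction.}
Run $n$ has a query in $U_n$. Otherwise, by \eqref{Eq:Local}, it would coincide with run $n-1$, and its estimates would converge to both $z_{n-1}$ and $z_n$.

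For $0\le j<n$, consider the first query of run $n$ in $U_{j+1}\cup\dots\cup U_n$. By \eqref{Eq:Local}, runs $n$ and $j$ agree up to and including the choice of this query. Since $E_4$ does not occur, the query belongs to $\Pi_j$. Since $E_3$ does not occur, it lies in $U_{j+1}$.

Thus the queries of run $n$ meet every $U_i$. Since $E_1$ does not occur, they occupy at most $\kappa\rho^{-d}$ $\rho$-cells. So $E_2$ occurs, a contradiction.
\end{proof}

\subsection{Consensus and Projected Gradient Descent}

For Algorithm~\ref{Alg:DGD}, convexity of the sum keeps the queries close to a curve of finite length. The proof develops the iterate inequality of \cite{GV} by comparing with a moving point. It needs only H\"older gradients.

\begin{lemma}\label{L:Track}
Let $f$ be convex and $0<\beta\le1$. Let $M\ge1$ bound the norm and the $\beta$-H\"older constant of every $\nabla\hat f_J$. For $K\ge0$, let $y_K=\bar x_K=\frac1S\sum_Jx^J_K$ and
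\[
y_{k+1}=\operatorname*{argmin}_{y\in\X}\Big\{f(y)+\frac{\|y-y_k\|^2}{2\alpha_k}\Big\}\qquad(k\ge K).
\]
Then
\begin{equation}\label{Eq:Track}
\|v^J_k-y_k\|\le C_\beta\,\chi M\,(K+k_0)^{-\beta/2}\qquad(k\ge K).
\end{equation}
The sequence $(y_k)$ has length at most $\Lambda=\Lambda_D$. If $f$ is strongly convex with modulus $m_0$, we may take $\Lambda=1/m_0$. All $v_k^J$ converge to one minimizer of $f$. Finally, for every $\eta>0$, the query set satisfies
\begin{equation}\label{Eq:Cover}
A_{1+\eta}(P)\le C_{\beta,\eta}\Big(1+\Lambda+S(\chi M)^{1+\eta}k_0^{-\beta\eta/2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The comparison sequence.}
The vector $u_k=(y_k-y_{k+1})/\alpha_k$ is a subgradient at $y_{k+1}$ of $f$ restricted to $\X$. Put $u_{K-1}=\nabla f(y_K)$. Monotonicity of subgradients gives $(1+m_0\alpha_k)\|u_k\|\le\|u_{k-1}\|$, where $m_0=0$ is allowed. Hence $\|u_k\|\le1$, and for $m_0>0$ the length $\sum_k\alpha_k\|u_k\|$ is at most $1/m_0$.

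In general, $f(y_n)\le f(y_{k+1})$ for $n>k$, so $\ip{u_k}{y_n-y_{k+1}}\le0$. This gives the hypothesis of Lemma~\ref{L:Self}, as observed in \cite{DDDL}. Finite length and $\sum\alpha_k=\infty$ force $u_k\to0$, so $y_k$ converges to a minimizer.

\smallskip\noindent\emph{Tracking.}
Let $\delta_k=\max_J\|x_k^J-\bar x_k\|$, which also bounds $\|v_k^J-\bar x_k\|$. We have $\|x^J_{i+1}-v^J_i\|\le\alpha_iM$ and $\alpha_i\le(k-i+1)\alpha_k$ for $i\le k$. So \eqref{Eq:Mix} gives
\[
\delta_k\le\Gamma M\sum_{i<k}\alpha_i\nu^{k-1-i}\le\chi M\alpha_k.
\]
Put $V_k=\frac1S\sum_J\|x_k^J-y_k\|^2$ and $g_J=\nabla\hat f_J(v^J_k)$. Projection is non-expansive and $B_k$ is doubly stochastic, so
\[
V_{k+1}\le V_k-\frac{2\alpha_k}S\sum_J\ip{v^J_k-y_k}{g_J-u_k}+4\alpha_k^2M^2.
\]
The masks cancel at $\bar x_k$. Therefore
\[
\frac1S\sum_J\ip{v^J_k-y_k}{g_J-u_k}\ge\ip{\bar x_k-y_{k+1}}{\nabla f(\bar x_k)-u_k}-2M(\delta_k^\beta+\delta_k+\alpha_k).
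\]
The inner product on the right is non-negative by monotonicity. Thus $V_{k+1}\le V_k+16\chi^2M^2\alpha_k^{1+\beta}$. Sum from $K$, using $V_K\le\delta_K^2$ and $\|v^J_k-y_k\|\le\delta_k+\sqrt{V_k}$, to obtain \eqref{Eq:Track}. Letting $K\to\infty$ shows that the $v^J_k$ are Cauchy, with a common limit that minimizes $f$.

\smallskip\noindent\emph{Covering.}
Given $\rho\le1$, take the least $K$ for which the right side of \eqref{Eq:Track} is at most $\rho/2$. The queries from time $K$ on are covered by $1+2\Lambda/\rho$ balls of radius $\rho$.

If $K>0$, put $a=2C_\beta\chi Mk_0^{-\beta/2}/\rho$. Then $a>1$ and $(K-1+k_0)/k_0<a^{2/\beta}$. Since $\|v^J_{k+1}-v^J_k\|\le3\chi M\alpha_k$, each agent's earlier queries lie on a path of length at most $3\chi M(1+\frac2\beta\log a)\le C\chi Ma^\eta$. Covering these $S$ paths gives \eqref{Eq:Cover}.
\end{proof}

\begin{theorem}\label{Th:DGD}
Consider Algorithm~\ref{Alg:DGD} on the inputs with a convex sum and all $\|f_J\|_s\le1$.
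\begin{enumerate}
\item[(i)] Let $s>3/2$ and $\epsilon>0$. For every $k_0$, there are Gaussian masks that make it exact and $\epsilon$-private. If $k_0$ is at least a polynomial in $S,\chi,D,\sigma$ that depends only on $s$, it suffices to take
\[
\sigma^2=\frac{C_s(1+\Lambda)^{5/4}}{\lambda\epsilon}.
\]
For strongly convex sums this variance does not depend on $D$.
\item[(ii)] Let $s\le3/2$. The algorithm fails for every $k_0$ and every law of masks whose gradients are $\beta$-H\"older for some $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\eta=\min\{\frac14,s-\frac32\}$, $d=1+\eta$, $r=1+\eta/4$ and $\beta=\eta/8$. Then $1+\beta<r<s-d/2$. By Lemma~\ref{L:Reg}, we may use Lemma~\ref{L:Track} with a random $M$ satisfying $\E M^2\le C(1+\sigma^2S^2D)$. This gives exactness. By Lemma~\ref{L:KL} and \eqref{Eq:Cover}, the scheme is private with parameter at most
\[
\frac{C}{\sigma^2\lambda}\Big[(1+\Lambda)^{1+\eta}+\big(Sk_0^{-\beta\eta/2}\big)^{1+\eta}\big(\chi(1+\sigma S\sqrt D)\big)^{(1+\eta)^2}\Big].
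\]
Since $(1+\eta)^2<2$, this tends to zero as $\sigma\to\infty$. For polynomially large $k_0$, the second term in brackets is at most one.

(ii) We first construct a test at fixed points, and then an input that leads the algorithm past them. Let $e_1$ be the first coordinate vector. For small $\ell$ and $1\le i\le n=\lfloor1/(32\ell)\rfloor$, put $p_i=(\frac18+2i\ell)e_1$ and $p_i'=p_i+\ell e_1$. Take $\psi\in C_c^\infty((-1,1))$ with $\psi'(0)=1$. For signs $\theta_i$, let
\[
h(x)=\zeta\ell^{3/2}\sum_i\theta_i\,\psi\Big(\frac{x[1]-p_i[1]}\ell\Big),\qquad
\mu(g)=\frac{\sum_i\theta_i\big(\partial_1g(p_i)-\partial_1g(p_i')\big)}{\zeta n\sqrt\ell}.
\]
Then $\mu(h)=1$ and $\|h\|_s\le C\zeta$, and we may fix $\zeta$ as small as we wish. For uniform signs, $\mu(Z_1)$ has $L^2$ norm $O(\ell^\beta)$ conditionally on $Z_1$. So for any $\eta>0$ we can fix $\ell$ and $\theta$ with $\Pr[|\mu(Z_1)|\ge1/4]\le\eta$.

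On the zero input, the algorithm converges to a random point $z$, by Lemma~\ref{L:Track}. Reversing $e_1$ at the outset if necessary, assume $\Pr[z[1]\le0]\ge1/2$. For $\Theta\ge1$ and small $\tau>0$, let $\ff$ have all entries equal to $\tau F$, where
\[
F(x)=\tfrac12\big(x[1]-\tfrac12\big)^2+\tfrac\Theta2\sum_{i>1}x[i]^2.
\]
Each step of the comparison sequence divides $y[1]-\frac12$ by $1+\tau\alpha_k$ and the other coordinates by $1+\Theta\tau\alpha_k$. This map preserves $\X$, so the constraint is inactive.

Fix masks with $z[1]\le0$. The bound \eqref{Eq:Track} is uniform for small $\tau$, and $\bar x_K$ is continuous in $\tau$. Taking first $K$ large and then $\tau$ small, we see that the queries of agent 1 follow the gradient flow of $F$ from $z$ as closely as we wish, on any bounded time interval. This flow needs time at least $\log(4/3)$ to reach $x[1]=1/8$. So it passes within $(3/4)^\Theta$ of every test point.

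Let $\mathcal E$ be the event that every test point has a query to agent 1 within $2(3/4)^\Theta$, and that $\mu(\hat f_1-\tau F)$, computed at the first such queries, is below $1/2$. Fix $\Theta$ so large that, with probability at least $1-\eta$, any such displacement of the test points changes $\mu(Z_1)$ and $\mu(Z_1+h)$ by less than $1/4$. For small $\tau$, the event $\mathcal E$ has probability at least $1/2-3\eta$ on $\ff$ and at most $2\eta$ on $\ff\oplus h$. As $\zeta$ and $\eta$ are arbitrary, the scheme fails.
\end{proof}

\subsection{Extension}\label{Sec:Ext}

Publishing the masked functions is the same as querying all agents on a countable dense set. Such a set has $A_D(P)\le3^D$, so Lemma~\ref{L:KL} gives privacy for $s>1+D/2$. This is the Sobolev form of the Gaussian mechanism of \cite{HRW}. If $D\ge2$ and $s\le1+D/2$, a dense set visits at least a constant times $\ell^{-2(s-1)}$ cells. Lemma~\ref{L:Conv} then gives leakage one for every law of masks. For $s=2$ and $D\ge2$, an analysis that hands the masked functions to the adversary therefore cannot establish privacy, although Theorem~\ref{Th:DGD} shows that the actual execution can be private.

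The masks can also be given Lipschitz gradients, as \cite{GV} requires. For $r>2$, the proof of Lemma~\ref{L:Reg} applies to second derivatives. All positive results then hold with their thresholds raised by one.

\section{Discussion}\label{Sec:Disc}

Convexity of the sum was introduced in \cite{GV} as a condition for convergence after masking. Our results show that it also determines what masking can hide. A convex sum can be minimized by querying a set of dimension zero, and gradient descent queries a set of dimension at most one. Without convexity, an exact protocol needs dimension $D-1$. Each dimension costs half a derivative.

\subsection{Scope}

\subsubsection*{The negative results}

They concern schemes that announce the gradients of masked objectives. They do not apply to cryptographic protocols that reveal only aggregates.

In Theorem~\ref{Th:Main}(iii), the sums and the differences between the compared inputs have bounded $C^s$ norm. The individual objectives have bounded gradients but may have large higher derivatives. This freedom is unnecessary if the protocol queries all agents at common points and acts only on the summed answers. For such a protocol, applying $\oplus h$ to two inputs transforms both transcripts by the same bijection. The compared pairs can then be translated to $(F_n,0,\dots,0)$ and a nearby input. So for these protocols the theorem also holds under the restriction $\|f_J\|_s\le1$.

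\subsubsection*{The positive results}

As in \cite{GGCV}, they protect how the sum is divided among the honest agents, and not the sum itself. They assume that functions can be exchanged exactly, and a Gaussian mask has no finite description. Algorithm~\ref{Alg:Trap} serves to locate the thresholds and is not efficient in high dimension. In Algorithm~\ref{Alg:DGD}, a large $k_0$ slows convergence. We have not determined the best convergence rate at a given level of privacy.

\end{document}
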